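# Smooth Policies with Almost the Largest Feasible Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability constrained reinforcement learning (RCRL) seeks one policy, with no switching, that is optimal and persistently safe on the largest feasible set. However, neural policies are continuous, and topology can force every continuous policy to fail at some feasible state. Since a trajectory may meet such states again and again, this paper asks how much of the feasible set survives. We prove that in deterministic discrete-time systems that respond to their actions, any controller, even a discontinuous one with memory, can be shadowed for all time by a smooth memoryless policy, outside a set of initial states of probability $\varepsilon$. The Lipschitz constant needed is $O(1/\varepsilon)$, and this order is optimal. Hence one smooth policy is persistently safe and nearly optimal on all but $\varepsilon$ of the robustly feasible states. For accessible systems, a finite neural network achieves the same and tolerates action errors. Without accessibility, error tolerance can be impossible. In a square arena with one slow, perfectly predictable obstacle, every continuous policy fails from every initial state under arbitrarily small action noise, although a switching policy stays safe.

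## 1. Introduction

Persistent safety requires a state constraint to hold at every time step. The states from which a policy achieves this form its feasible set. Yu et al. (2022) proposed RCRL, which maximizes return while making this set as large as possible. Their method learns a single policy, whereas earlier reachability methods switch between a task policy and a backup controller. Their convergence analysis treats finite MDPs and assumes that the parameterized class contains a policy that is safe from every feasible initial state (their Assumption 5.2). Their implementation uses neural networks on continuous spaces.

On continuous spaces this assumption can fail. A continuous policy that passes an obstacle on the left from one state and on the right from another will hit it from some state in between (Zou et al., 2024). This shows that some states are lost, but not how many. Over a finite horizon, a steep policy makes the loss small. Over an infinite horizon the same choice may recur forever, and the small losses may add up to everything.

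This paper asks: **how much of the largest feasible set can one continuous policy keep?** Our contributions are:

- We prove that a smooth memoryless policy can shadow an arbitrary controller for all time (Theorem 4.3). It makes all its discrete decisions in the first step and stores them in the digits of the physical state. Consequently, it loses arbitrarily little of the robustly feasible set and of the return (Theorem 4.4). Examples show that the rate is sharp and that neither responsiveness nor robustness can be dropped.
- We prove that for accessible systems an open set of policies has this property, so finite networks suffice, whatever the shape of the obstacles (Theorem 5.2).
- We give a linear system with one moving obstacle in which smooth policies keep nearly all safe states, yet none tolerates any action error, and a generic continuous policy has a feasible set of measure zero (Theorem 6.1).

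## 2. Related Work

**Learning the largest feasible set** together with an optimal policy was further studied by Ganai et al. (2023) and Yang et al. (2023). Their convergence guarantees concern finite MDPs, where continuity is no restriction. Yun et al. (2026) prove universal approximation within the continuous policies that satisfy a backup-barrier constraint, whose admissible action sets are convex. Pradhan and Yüksel (2024) prove near-optimality of smooth policies for controlled diffusions. Our comparison class includes discontinuous controllers, the safe actions need not form a convex set, and the constraint must hold forever.

**Topological obstructions** to continuous safe feedback are given, in continuous time, by Kvalheim and Koditschek (2022), Zou et al. (2024), and de Sa and Ames (2026). They concern the whole of a prescribed set. Theorem 6.1 excludes every initial state. Its closest predecessor is the proof by Bollobás et al. (2012, Theorem 7) that a man in a disc has no continuous strategy for escaping a lion. We borrow their use of Brouwer's theorem. Their lion can choose among a continuum of paths, whereas our obstacle follows one known path and is never perturbed.

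**Constructions of feedback** supply several of our tools. Hiding information in the low-order digits of a control goes back to Bismut (1973) and Sandell and Athans (1974). Reading symbols with an expanding map is familiar from Hayes et al. (1993) and Siegelmann and Sontag (1995). What we add is a smooth encoding of an infinite plan in the state of a general nonlinear system, where the encoding itself perturbs the trajectory being planned. Theorem 5.2 also uses the ideas of control sets (Colonius and Kliemann, 2000) and of funnels leading to a stabilized orbit (Tedrake et al., 2010).

## 3. When Continuous Policies Meet Feasible Sets

### 3.1. Notation

The state space $\mathcal S\subseteq\mathbb R^n$ is closed. The action space $\mathcal A\subset\mathbb R^m$ is compact and convex with nonempty interior. The dynamics are $s_{t+1}=f(s_t,a_t)$, where $f$ is $C^k$ on $\mathbb R^n\times\mathbb R^m$ and maps $\mathcal S\times\mathcal A$ into $\mathcal S$. Here $k\ge1$ is any fixed integer, and a *smooth policy* means a $C^k$ policy.

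The reward $r$ is bounded and continuous, and $\gamma\in(0,1)$. The constraint $h$ is continuous, and the safe set $\mathcal S_c=\{h\le0\}$ is nonempty and compact. The initial distribution $d_0$ is any Borel probability measure on $\mathcal S$. We use maximum norms, and interiors of sets of states are relative to $\mathcal S$.

Following Yu et al. (2022), a policy $\pi$ has return $V^\pi(s_0)=\sum_t\gamma^tr(s_t,a_t)$, safety value $V_h^\pi(s_0)=\sup_t h(s_t)$, and feasible set $\mathcal S_f^\pi=\{V_h^\pi\le0\}$. The largest feasible set $\mathcal S_f$ is the union of these sets over all policies, continuous or not.

### 3.2. Definition of Robust Sets

If safety requires exact actions, continuous policies can lose everything (Section 6.2). We therefore use the usual strict form of controlled invariance.

**Definition 3.1** (Robust set). A compact set $K\subseteq\{h<0\}$ is *robust* if every $s\in K$ has an action with $f(s,a)\in\operatorname{int}K$. The *robustly feasible set* $\mathcal S_f^\circ$ is the union of all robust sets. For $s\in\mathcal S_f^\circ$, let $V^\circ(s)$ be the supremum of the return over all action sequences that keep the state in $\mathcal S_f^\circ$.

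**Lemma 3.2** (Robust hull). *Let $D$ be compact. Suppose that from each point of $D$ some path of positive length, contained in $\{h<0\}$, ends in $\operatorname{int}D$. Then $D$ lies in the interior of a robust set. Consequently, $\mathcal S_f^\circ$ is open, and each of its compact subsets lies in the interior of a robust set.*

**Lemma 3.3** (Finite switching rule). *Let $D\subseteq\mathcal S$ be compact. Let $\mathcal O$ be an open subset of $\bigsqcup_{T\ge1}D\times\mathcal A^T$ that contains a pair $(s,\mathbf a)$ for every $s\in D$. Then there are $\sigma>0$, a compact set $\mathcal O'\subseteq\mathcal O$, and a map $\mu$ from $\mathcal S$ to a finite set of action sequences such that*
$$s\in D,\quad\|\hat s-s\|\le\sigma,\quad\|\mathbf a-\mu(\hat s)\|\le\sigma\quad\Longrightarrow\quad(s,\mathbf a)\in\mathcal O'.$$

*Proof.* See Appendix A.1 for both lemmas. ∎

Take $D=K$ robust and $\mathcal O=\{(s,a):f(s,a)\in\operatorname{int}K\}$. Lemma 3.3 gives a switching policy $\mu_K$ that keeps the state in $K$ despite small measurement and action errors.

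**Remark 3.4** (Size of $\mathcal S_f^\circ$). Let $\mathcal S=\mathbb R^n$, and let $f$ be linear and controllable. Any trajectory with $\sup_th(s_t)<0$ and actions bounded away from $\partial\mathcal A$ lies in $\mathcal S_f^\circ$. To see this, apply Lemma 3.2 to a small closed neighborhood of its closure, cancelling the offset in $n$ steps. If $h$ is also convex and $K\ne\emptyset$ is robust, then $(1-\lambda)\mathcal S_f+\lambda K$ is robust for $0<\lambda<1$. In that case $\mathcal S_f^\circ=\operatorname{int}\mathcal S_f$, which has the same volume as $\mathcal S_f$. This covers the sampled double integrator of Yu et al. (2022).

## 4. Persistently Safe Smooth Policies

### 4.1. Problem Statement

We relax the RCRL problem on feasible states as follows.

**Definition 4.1** ($\varepsilon$-solution). A policy $\pi$ is an *$\varepsilon$-solution* if there is a compact set $E\subseteq\mathcal S_f^\circ$ with $d_0(\mathcal S_f^\circ\setminus E)\le\varepsilon$ such that
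$$V_h^\pi(s)<0\quad\text{and}\quad V^\pi(s)\ge V^\circ(s)-\varepsilon\qquad\text{for all }s\in E.$$
It is *error-tolerant* if, for some $\delta>0$, both inequalities hold for every trajectory from $E$ whose actions satisfy $\|a_t-\pi(s_t)\|\le\delta$.

**Assumption 4.2** (Responsiveness). For each $s\in\mathcal S$, the map $f(s,\cdot)$ is nonconstant on every nonempty open subset of $\mathcal A$.

For analytic dynamics, this says only that each state has two different successors. Most coordinates may be uncontrollable, and they may be chaotic.

### 4.2. Shadowing without Switching or Memory

A *controller* is any sequence of maps $\kappa_t:\mathcal S^{t+1}\to\mathcal A$. No regularity is required.

**Theorem 4.3** (All-time shadowing). *Under Assumption 4.2, for every $\sigma>0$ there is a constant $M$ with the following property. For every controller $\kappa$, every $d_0$ and every $\varepsilon\in(0,1]$, there are a smooth policy $\pi$ with Lipschitz constant at most $M/\varepsilon$ and a compact set $E\subseteq\mathcal S_c$ with $d_0(\mathcal S_c\setminus E)\le\varepsilon$. Each trajectory of $\pi$ from $E$ admits points $\hat s_0,\hat s_1,\ldots\in\mathcal S$ such that*
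$$\|\hat s_t-s_t\|\le\sigma,\qquad\|\pi(s_t)-\kappa_t(\hat s_0,\dots,\hat s_t)\|\le\sigma$$
*for every $t$ with $s_0,\dots,s_t\in\mathcal S_c$.*

*Proof.* See Appendix A.2. ∎

Thus the trajectory of $\pi$ is one that $\kappa$ could have produced under small measurement and action errors. Intuitively, the first action writes the entire future sequence of decisions into one scalar function of the state. Each later action executes the leading digit and shifts the rest forward.

**Theorem 4.4** (Almost the largest feasible set). *Let Assumption 4.2 hold.*

1. *For every $\varepsilon>0$ there is a smooth $\varepsilon$-solution.*
2. *For every robust set $K$ there is a constant $M_K$ such that, for all $d_0$ and $\Lambda>0$, some smooth $\Lambda$-Lipschitz policy satisfies $d_0(K\setminus\mathcal S_f^\pi)\le M_K/\Lambda$.*

*Proof.* See Appendix A.3. ∎

**Remark 4.5** (Cost of the horizon). Section 6.2 gives a system in which a single step already loses probability of order $1/\Lambda$. Safety for all time therefore has the same worst-case rate as safety for one step.

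## 5. Error Tolerance Analysis

Action errors destroy the stored digits, so Theorem 4.4 does not carry over to network approximations by itself. It does when the actions eventually influence every direction of the state. Call a path *regular* if the derivative of its final state with respect to its actions has rank $\dim\mathcal S$.

**Assumption 5.1** (Accessibility). The set $\mathcal S$ is a $C^\infty$ submanifold without boundary. For each $s\in\mathcal S$ there is $\nu\ge1$ such that the action sequences giving regular paths from $s$ are dense in $\mathcal A^\nu$.

For analytic dynamics, one regular path from each state suffices. Examples include controllable linear systems and the Euler-discretized Dubins car. The manifold may be disconnected, so the state can include the phase of a reference or obstacle whose period is a whole number of steps.

**Theorem 5.2** (Neural policies). *Let Assumptions 4.2 and 5.1 hold, and let $d_0$ have no atoms. For every $\varepsilon>0$ there is a continuous error-tolerant $\varepsilon$-solution. In particular, for any continuous nonpolynomial activation, some finite network with one hidden layer, followed by projection onto $\mathcal A$, is an error-tolerant $\varepsilon$-solution.*

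*Proof.* See Appendix A.4. ∎

## 6. Examples

The examples answer two questions:

- Can error tolerance fail without accessibility?
- Are the rate and the hypotheses of Theorem 4.4 sharp?

Throughout, $\mathbb T$ is the circle of angles, embedded by $(\cos,\sin)$.

### 6.1. Moving Obstacle: Safety without Tolerance

An agent at $z$ must stay in the square $Q=[-1,1]^2$ and avoid an obstacle centered at $p(\theta)=(\cos\theta_1,\cos\theta_2)$. Let $\mathcal S=\mathbb T^2\times\mathbb R^2$, $\mathcal A=[-v,v]^2$, and
$$f(\theta,z,a)=(\theta+\alpha,\ z+a),\qquad h(\theta,z)=\max\{\|z\|-1,\ \rho-\|z-p(\theta)\|\}.$$
Here $0<v\le1$ and $0<\rho\le1/4$. Assume that the multiples of $\alpha$ are dense in $\mathbb T^2$, which holds for almost every $\alpha$. Let $d_0$ be uniform on $\mathcal S_c$. In the embedding, these dynamics are linear and responsive.

**Theorem 6.1** (Collapse of the feasible set).

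1. *If $0<c<1/4$ and $\|\alpha\|<cv/6$, then $\{h\le-c\}$ lies in a robust set.*
2. *Let $\pi$ be any continuous policy and $0<\delta\le v$. Draw each action uniformly from those within $\delta$ of $\pi(s_t)$. Then from every initial state the constraint is violated almost surely.*
3. *For every $\varepsilon>0$, the continuous policies with $d_0(\mathcal S_f^\pi)\ge\varepsilon$ form a closed, nowhere dense set in the uniform norm. Hence a Baire-generic continuous policy has $d_0(\mathcal S_f^\pi)=0$.*

*Proof.* See Appendix A.5. ∎

For a slow enough obstacle, a switching policy keeps 99% of the safe states safe despite small errors. By Theorem 4.4, a smooth policy does so in the absence of errors. By part 2, however, no continuous policy maps any nonempty compact subset of $\mathcal S_c$ into its interior. A search for a continuous neural policy with such a strict certificate must fail at every network size.

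### 6.2. Rotating Hazard: Sharpness

Let $\mathcal A=[-1,1]$, and let $\theta'=\theta+\alpha$ be an irrational rotation of $\mathbb T$.

**The rate.** Add a coordinate with $y'=a-\cos\theta$, and let $h=\max\{\frac12-|y|,\,|y|-3\}$. The set $K=\{\frac34\le|y|\le\frac52\}$ is robust, because one of $a=\pm1$ gives $|y'|\in[1,2]$. Let $\pi$ be $\Lambda$-Lipschitz. For each $y$, the intermediate value theorem gives an angle with $\pi(\theta,y)=\cos\theta$. On an arc of length $1/(\Lambda+1)$ around it, the next state is unsafe. For $d_0$ uniform on $K$, the loss is at least $1/(7\Lambda+7)$. The orders in Theorems 4.3 and 4.4 are therefore optimal.

**Responsiveness.** Add a bit with $b'=1-b$, and use instead $y'=b(a-\cos\theta)+1-b$. Every state with $h<0$ is still robustly feasible. Each trajectory visits states with $b=y=1$ at a dense set of angles, and any continuous policy fails on an arc of such states. Its feasible set is therefore empty.

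**Robustness.** Instead let $(y_1',y_2')=(a\cos\theta,a^2)$, with safe set $\mathbb T\times[0,2]\times[1,2]$. These dynamics are responsive, and $\mathcal S_f=\mathcal S_c$. Safety forces $a=\operatorname{sign}\cos\theta$ whenever $\cos\theta\ne0$. After one step, a safe trajectory therefore lies on the curve $(\theta,|\cos(\theta-\alpha)|,1)$ and is dense in it. No continuous policy takes the required values there, so each has an empty feasible set.

## 7. Concluding Remarks

One smooth policy can keep all but an arbitrarily small part of the robustly feasible set while remaining nearly optimal. For accessible systems a finite network does so with a margin, which supports the single-policy design of RCRL. A quasi-periodic obstacle can remove every such margin, and a memoryless policy then needs a discontinuity to tolerate errors.

These are existence results for discrete time. They use the model, their constants may be large, and they do not show that training finds the policies. We do not know whether $C^k$ can be replaced by $C^\infty$ in Theorem 4.3 when $f$ is $C^\infty$.

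## References

- Bismut, J.-M. An example of interaction between information and control: the transparency of a game. *IEEE Trans. Automatic Control*, 1973.
- Bollobás, B., Leader, I., and Walters, M. Lion and man: can both win? *Israel J. Math.*, 2012. arXiv:0909.2524.
- Colonius, F. and Kliemann, W. *The Dynamics of Control*. Birkhäuser, 2000.
- de Sa, M. and Ames, A. D. Topological obstructions to the existence of control barrier functions. arXiv:2603.18422, 2026.
- Ganai, M., Gong, Z., Yu, C., Herbert, S., and Gao, S. Iterative reachability estimation for safe reinforcement learning. *NeurIPS*, 2023.
- Hayes, S., Grebogi, C., and Ott, E. Communicating with chaos. *Phys. Rev. Lett.*, 1993.
- Kvalheim, M. D. and Koditschek, D. E. Necessary conditions for feedback stabilization and safety. *J. Geometric Mechanics*, 2022.
- Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
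- Pradhan, S. and Yüksel, S. Near optimality of Lipschitz and smooth policies in controlled diffusions. arXiv:2405.16223, 2024.
- Sandell, N. and Athans, M. Solution of some nonclassical LQG stochastic decision problems. *IEEE Trans. Automatic Control*, 1974.
- Siegelmann, H. T. and Sontag, E. D. On the computational power of neural nets. *J. Comput. System Sci.*, 1995.
- Tedrake, R., Manchester, I. R., Tobenkin, M., and Roberts, J. W. LQR-trees: feedback motion planning via sums-of-squares verification. *Int. J. Robotics Research*, 2010.
- Yang, Y., Zheng, Z., Li, S. E., et al. Feasible policy iteration for safe reinforcement learning. arXiv:2304.08845, 2023.
- Yu, D., Ma, H., Li, S. E., and Chen, J. Reachability constrained reinforcement learning. *ICML*, 2022.
- Yun, K. S., Li, Z., and Azizan, N. Provably safe, yet scalable reinforcement learning. arXiv:2606.14536, 2026.
- Zou, W., Lyu, Y., Li, J., et al. Policy bifurcation in safe reinforcement learning. arXiv:2403.12847, 2024.

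## A. Proofs

### A.1. Proof of Lemmas 3.2 and 3.3

**Lemma 3.2.** For each given path $s_0,\dots,s_T$, choose closed balls $D_t\subseteq\{h<0\}$ around $s_t$, backward in time, with $D_T\subseteq D$ and $f(D_t,a_t)\subseteq\operatorname{int}D_{t+1}$. Finitely many of the sets $\operatorname{int}D_0$ cover $D$. The union of all the balls of these paths is robust and contains $D$ in its interior.

In particular, each robust set lies in the interior of another. The remaining claims follow because finite unions of robust sets are robust.

**Lemma 3.3.** For each $x\in D$, choose $(x,\mathbf a_x)\in\mathcal O$ and $\rho_x>0$ such that the closed $3\rho_x$-ball around this pair lies in $\mathcal O$. Cover $D$ by finitely many open balls $B(x,\rho_x)$. Let $\sigma$ be their least radius, and let $\mathcal O'$ be the union of the corresponding closed $3\rho_x$-balls. Set $\mu(\hat s)=\mathbf a_x$ for the first center with $\|\hat s-x\|\le2\rho_x$, and use a fixed default if there is none. When $\hat s$ is within $\sigma$ of $s\in D$, such a center exists and $\|s-x\|\le3\rho_x$. ∎

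### A.2. Proof of Theorem 4.3

The proof has the following structure.

1. Find a scalar function $g$ of the state that the action can always influence.
2. Build finitely many modes, each of which approximates a desired action while setting the next value of $g$ exactly.
3. Encode sequences of modes as values of $g$.
4. Plan a sequence of modes from the initial state.
5. Make the encoding smooth and assemble the policy.

Let $X=\{s\in\mathcal S:\operatorname{dist}(s,\mathcal S_c)\le1\}$, which is compact. Choose finitely many closed balls $B_l\subset\operatorname{int}\mathcal A$ such that, for each $a\in\mathcal A$, some $B_l$ lies entirely within $\sigma$ of $a$.

**Step 1** (The function $g$). We construct $g\in C^\infty(\mathbb R^n)$, with bounded derivatives, such that $g\circ f(s,\cdot)$ is nonconstant on $B_l$ for all $s\in X$ and all $l$.

The oscillation of a continuous function over $f(s,B_l)$ is continuous in $s$. By responsiveness and compactness, there is $d>0$ such that every pair $(s,l)$ lies in one of the compact sets
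$$P_i=\{(s,l):\text{the coordinate }x_i\text{ has oscillation at least }d\text{ over }f(s,B_l)\},\qquad 1\le i\le n.$$
Start with $g_0=0$. Suppose that $g_{i-1}$ has positive oscillation for all pairs in $P_1\cup\dots\cup P_{i-1}$. By compactness these oscillations are at least some $3\beta>0$. Put
$$g_i(x)=g_{i-1}(x)+\beta\sin(\omega x_i).$$
The earlier oscillations remain positive. For $(s,l)\in P_i$, take a segment in $B_l$ along which the $i$-th coordinate of $f(s,\cdot)$ changes by at least $d$. Along it, the total variation of $g_{i-1}\circ f(s,\cdot)$ is bounded uniformly in $(s,l)$. The variation of the sine term tends to infinity with $\omega$, also uniformly. For large $\omega$, the sum is therefore nonconstant. Take $g=g_n$.

**Step 2** (Modes). For each $(s,l)$, there is $b\in\operatorname{int}B_l$ with $\nabla_a(g\circ f)(s,b)\ne0$. Put $c=g(f(s,b))$. The implicit function theorem gives a $C^k$ map $u$ with values in $B_l$ such that $g(f(x,u(x,y)))=y$ near $(s,c)$. Interpolating to the constant $b$ with a cutoff extends $u$ to a map $\mathbb R^n\times\mathbb R\to B_l$ with bounded derivatives.

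By compactness, we obtain finitely many modes $(u_j,c_j)$, $1\le j\le N$, and a number $0<\eta\le\min\{1,\sigma\}$ with the following property. Each $(s,a)\in X\times\mathcal A$ has a mode $j=J(s,a)$ such that
$$\sup\|u_j-a\|\le\sigma,\qquad g(f(x,u_j(x,y)))=y\quad\text{if }\|x-s\|\le\eta,\ |y-c_j|\le\eta.\tag{1}$$
Set $J(s,a)=1$ for $s\notin X$. Write $F_j(x,y)=f(x,u_j(x,y))$, and fix $L\ge1$ with
$$\|F_j(x,y)-F_j(x',y')\|\le L(\|x-x'\|+|y-y'|)\qquad(x,x'\in X).$$

**Step 3** (Encoding). Put $w=\eta/(4L)$. Choose $N^2$ distinct numbers $z^0_{ij}$ with $|z^0_{ij}-c_i|\le w/4$. Fix $q_0>0$ so small that
$$q_0\le\tfrac12(2L)^{-k},\qquad16N^2q_0\le1,$$
and these numbers are more than $4q_0w$ apart. Nothing so far depends on $\kappa$, $d_0$ or $\varepsilon$.

Let $q=q_0\varepsilon$ and $z_{ij}=z_{ij}^0+\zeta$. Averaged over $|\zeta|\le w/4$, the open set
$$Z=\bigcup_{i,j}\{x:|g(x)-z_{ij}|<2qw\}$$
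has probability at most $8N^2q\le\varepsilon/2$. Fix $\zeta$ with $d_0(Z)\le\varepsilon/2$.

For a sequence of modes $j_0,j_1,\dots$, define
$$e_t=z_{j_tj_{t+1}}-c_{j_t},\qquad y_{t+1}=c_{j_t}+\sum_{l\ge t}q^{l-t}e_l.\tag{2}$$
Since $|e_t|\le w/2$ and $q\le1/2$,
$$|y_{t+1}-c_{j_t}|\le w\quad(t\ge0),\qquad y_t=z_{j_{t-1}j_t}+q\,(y_{t+1}-c_{j_t})\quad(t\ge1).\tag{3}$$

**Step 4** (Planning). Put $\ell_t=\eta/(2L^t)$ and $\delta_t=\varepsilon\ell_t/(2^{t+3}n)$. For each $t$, take a grid of half-open cubes of side $\ell_t$, and let $G_t$ be the open $\delta_t$-neighborhood of its walls. By averaging over translations of the grid, we can arrange that
$$d_0(G_t)\le2n\delta_t/\ell_t=\varepsilon2^{-t-2}.$$
Then $E=\mathcal S_c\setminus(Z\cup\bigcup_tG_t)$ is compact, and $d_0(\mathcal S_c\setminus E)\le\varepsilon$. Give each cube a representative in $\mathcal S_c$, chosen inside the cube whenever possible.

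For $s_0\in\mathbb R^n$, define the modes recursively. Suppose that $j_0,\dots,j_{t-1}$ are known. For $i<t$, let $y_{i+1}^{(t)}$ be the expression (2) for $y_{i+1}$ with the sum restricted to $l\le t-2$. This uses only known modes. Let $x_0$ be the representative of the cube of grid $t$ containing $s_0$, and set
$$x_{i+1}=F_{j_i}(x_i,y^{(t)}_{i+1})\quad(i<t),\qquad\hat s_t=x_t,\qquad j_t=J\big(\hat s_t,\kappa_t(\hat s_0,\dots,\hat s_t)\big).$$
Thus $j_t$ depends only on the cubes containing $s_0$ in grids $0,\dots,t$. It is measurable, and it is constant on the open $\delta_t$-ball around each point of $E$.

Later digits do not invalidate this simulation. Suppose that $s_0,\dots,s_t\in\mathcal S_c$ and $s_{i+1}=F_{j_i}(s_i,y_{i+1})$ for $i<t$. We have $|y_{i+1}-y^{(t)}_{i+1}|\le wq^{t-1-i}$. Induction on $i\le t$, using $Lq\le1/2$, gives $x_i\in X$ and
$$\|x_i-s_i\|\le L^i\ell_t+\sum_{l<i}L^{i-l}wq^{t-1-l}\le\frac\eta2+2Lw=\eta.\tag{4}$$

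**Step 5** (The policy). Regard $v_0=c_{j_0}$ and $v_t=e_{t-1}$, $t\ge1$, as functions of $s_0$. They are uniformly bounded. Let $\tilde v_t$ be the mollification of $v_t$ at radius $\delta_t$. It equals $v_t$ on $E$, and its derivatives of order $i\le k$ are $O(\varepsilon^{-i}(2L)^{it})$. Since $q(2L)^k\le1/2$, the series
$$Y=\tilde v_0+\sum_{t\ge1}q^{t-1}\tilde v_t$$
converges in $C^k$ and has gradient $O(1/\varepsilon)$. On $E$ it equals $y_1$.

Let $\psi_j$ be the mollification of the indicator of $\{j_0=j\}$ at radius $\delta_0$, so that $\sum_j\psi_j=1$. Define a writing policy and reading policies by
$$\pi_{\rm w}(s)=\sum_j\psi_j(s)\,u_j(s,Y(s)),\qquad\pi_{ij}(s)=u_j\Big(s,\ c_j+\frac{g(s)-z_{ij}}q\Big).$$
Take a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Put
$$\pi=\pi_{\rm w}+\sum_{i,j}\chi\Big(\frac{g-z_{ij}}{qw}\Big)(\pi_{ij}-\pi_{\rm w}).$$
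At most one cutoff is nonzero at any point, so $\pi$ takes values in the convex set $\mathcal A$. It is $C^k$, and its Lipschitz constant is at most $M/\varepsilon$ with $M$ independent of $\kappa$, $d_0$ and $\varepsilon$.

Consider its trajectory from $s_0\in E$. We claim that
$$\pi(s_t)=u_{j_t}(s_t,y_{t+1})\qquad\text{whenever }s_0,\dots,s_t\in\mathcal S_c.\tag{5}$$
For $t=0$ this holds because $s_0\notin Z$, $\psi_{j_0}(s_0)=1$ and $Y(s_0)=y_1$. Suppose that it holds before time $t$. By (4), $\hat s_{t-1}$ lies in $X$ and is within $\eta$ of $s_{t-1}$. Then (1) and (3) give $g(s_t)=y_t$. By (3), the cutoff with index $(j_{t-1},j_t)$ equals $1$ at $s_t$, and the corresponding reading policy outputs (5).

Finally, (4) gives $\hat s_t\in X$ and $\|\hat s_t-s_t\|\le\sigma$. Equations (1) and (5) then give the bound on the action. ∎

### A.3. Proof of Theorem 4.4

**Part 2.** Apply Theorem 4.3 to $\kappa_t=\mu_K(\hat s_t)$, with the tolerance $\sigma$ from Lemma 3.3. By induction, trajectories from $E\cap K$ stay in $K$. Take $M_K=M$ and $\varepsilon=M/\Lambda$. If this exceeds $1$, a constant policy suffices.

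**Part 1.** Assume $\varepsilon\le1$. Any finite part of a trajectory in the open set $\mathcal S_f^\circ$ can be followed from nearby states and then continued in $\mathcal S_f^\circ$. Hence $V^\circ$ is lower semicontinuous. Lusin's theorem gives a compact set $D\subseteq\mathcal S_f^\circ$ on which $V^\circ$ is continuous, with $d_0(\mathcal S_f^\circ\setminus D)\le\varepsilon/4$.

Choose $T\ge1$ with $\gamma^T\sup|r|/(1-\gamma)\le\varepsilon/3$. Call $(s_0,\mathbf a)\in D\times\mathcal A^T$ *good* if
$$s_0,\dots,s_T\in\mathcal S_f^\circ,\qquad\sum_{t<T}\gamma^tr(s_t,a_t)>V^\circ(s_0)-\tfrac23\varepsilon.$$
This is an open condition, and each $s_0\in D$ has a good sequence. Every continuation of a good sequence has return at least $V^\circ(s_0)-\varepsilon$.

Lemma 3.3 gives a rule $\mu$ and a compact set $\mathcal O'$ of good pairs. By Lemma 3.2, all states visited by these pairs lie in the interior of one robust set $K$. Let $\kappa$ play $\mu(\hat s_0)$ for $T$ steps and $\mu_K(\hat s_t)$ afterward. Apply Theorem 4.3 with loss $\varepsilon/4$ and the smaller of the two tolerances.

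Start from $E\cap D$. Inductively, for $t\le T$, the first $t$ actions completed by the rest of $\mu(\hat s_0)$ form a pair in $\mathcal O'$. Thus $s_t\in K$, and shadowing continues. After time $T$, the rule $\mu_K$ keeps the state in $K$. The first $T$ actions are good, and $V_h^\pi(s_0)\le\max_Kh<0$. ∎

### A.4. Proof of Theorem 5.2

Keep $D$, $T$ and $K$ from Appendix A.3. We use shadowing for a bounded time and then hand over to stable cycles. Call a path of positive length *admissible* if it starts in $K$, its later states lie in $\operatorname{int}K$, and its actions lie in $\operatorname{int}\mathcal A$. By robustness, every point of $K$ starts admissible paths of every length.

**Step 1** (Closed paths). Let $\mathcal R(s)\subseteq K$ be the closure of the set of endpoints of admissible paths from $s$. Admissibility is an open condition, so $x\in\mathcal R(s)$ implies $\mathcal R(x)\subseteq\mathcal R(s)$. By compactness and Zorn's lemma, the family $\{\mathcal R(x):x\in\mathcal R(s)\}$ has a minimal member $H$. Then $\mathcal R(x)=H$ for all $x\in H$.

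Fix $x\in H$. Accessibility gives a regular admissible path from $x$ to some $y\in H$. By the submersion theorem, there are open neighborhoods $U$ of $x$ and $U'$ of $y$ such that every point of $U\cap K$ is joined to every point of $U'$ by a regular admissible path. Call such a path a *block*.

Since $x\in\mathcal R(y)$, there is an admissible closed path through $y$ that ends with a block. Since $x\in\mathcal R(s)$, every point of $K$ near $s$ can reach every point of $U'$.

**Step 2** (Disjoint simple cycles). Traverse this closed path three times, so that it contains three blocks with disjoint interiors in time. Suppose that the states at two distinct times of the resulting cycle coincide. One block contains neither time in its interior. Re-index so that this block comes last and the two times are $i<j$, both no later than its start.

By responsiveness, an arbitrarily small change of $a_{j-1}$ moves $s_j$ and leaves $s_i$ fixed. The last block is regular, so a small change of its actions closes the path again. Small changes preserve admissibility, regularity of the blocks, and distinctness of states that were already distinct. After finitely many repetitions, we obtain a cycle with distinct states that meets $U'$.

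By compactness, finitely many such cycles suffice for all $s\in K$. Keep a maximal pairwise disjoint subfamily, and let $P$ be its finite set of states. Every discarded cycle meets $P$, so every point of $K$ reaches $P$ admissibly.

**Step 3** (Stabilization). Work in charts centered at the points of a cycle. Because the cycle contains a regular block, its periodic linearization can be driven to zero from every phase. The optimal cost for $\sum_t(|x_t|_2^2+|u_t|_2^2)$ is therefore a finite positive definite quadratic form $W$ at each phase. By the Bellman equation, the optimal linear feedback decreases $W$ by at least $|x|_2^2$. The nonlinear terms change this by $o(|x|_2^2)$.

Each point of $P$ occurs only once among the cycles, so these feedbacks define a single policy $\pi_0$ near $P$. Write $N_\lambda=\{W\le\lambda\}$ for the union of the ellipsoids around the points of $P$. There is $\lambda_0>0$ such that $N_{\lambda_0}\subset\operatorname{int}K$, the policy $\pi_0$ takes values in $\mathcal A$ there, and its closed loop maps $N_\lambda$ into $\operatorname{int}N_\lambda$ for all $0<\lambda\le\lambda_0$.

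**Step 4** (The transient). Since $d_0(P)=0$, there is a compact set $D'\subseteq D\setminus P$ with $d_0(D\setminus D')\le\varepsilon/4$. The image under $f(s,\cdot)$ of any small ball of actions is connected and is not a point, so it is not contained in $P$. Perturbing one action at a time, each $s_0\in D'$ therefore has a good sequence with $s_0,\dots,s_T\in(\operatorname{int}K)\setminus P$.

By Lemma 3.3, these paths can be chosen in a compact set disjoint from $P$. Decrease $\lambda_0$ so that they avoid $N_{\lambda_0}$, and put $\lambda=\lambda_0/2$. Extending them admissibly to $P$, each $s_0\in D'$ has a finite path such that:

- its first $T$ actions are good, and $s_0,\dots,s_T\notin N_{\lambda_0}$;
- all its states lie in $\operatorname{int}K$, and the last lies in $\operatorname{int}N_\lambda$.

These conditions are open. As in Appendix A.3, Lemma 3.3 and Theorem 4.3 give a smooth policy $\pi_1$ and a compact set $E_1\subseteq D'$ with $d_0(D'\setminus E_1)\le\varepsilon/4$. From $E_1$, the policy $\pi_1$ follows such paths, with lengths at most some $T_1$.

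**Step 5** (Gluing). As $\lambda'\downarrow\lambda$, the open shell $\{\lambda<W<\lambda'\}$ decreases to the empty set. Choose $\lambda'\in(\lambda,\lambda_0)$ so that the points of $E_1$ whose $\pi_1$-trajectories meet the shell by time $T_1$ have probability at most $\varepsilon/4$. Removing them leaves a compact set $E$ with $d_0(\mathcal S_f^\circ\setminus E)\le\varepsilon$.

Let $\pi$ equal $\pi_0$ on $N_\lambda$ and $\pi_1$ outside $\operatorname{int}N_{\lambda'}$, with continuous convex interpolation in the shell. From $E$, this policy follows $\pi_1$ until the state enters $N_\lambda$, which happens after time $T$. Hence its first $T$ actions are good, its states lie in $\operatorname{int}K$, and $s_{T_1+1}\in\operatorname{int}N_\lambda$.

Up to time $T_1+1$, these are open conditions on a compact family of finite trajectories. They persist under action errors of some size $\delta>0$. After decreasing $\delta$, such errors also keep $N_\lambda$ invariant. Thus $\pi$ is an error-tolerant $\varepsilon$-solution.

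Finally, networks with one hidden layer and a continuous nonpolynomial activation are uniformly dense in the continuous functions on any compact set (Leshno et al., 1993). Choose one whose Euclidean projection onto $\mathcal A$ is within $\delta/2$ of $\pi$ on $K$. It tolerates errors of size $\delta/2$. ∎

### A.5. Proof of Theorem 6.1

Distances on $\mathbb T^2$ are measured in angles. Every forward or backward orbit of the rotation is dense.

**Part 1.** Let $h(\theta,z)\le-c$ and $p=p(\theta)$. By symmetry, assume $|z_1-p_1|\ge\rho+c$. Choose $z^*\in\{\pm3/4\}^2$ with $|z_i^*-p_i|\ge3/4$ for both $i$. Move $z_2$ to $z_2^*$, and then move $z_1$ to $z_1^*$.

This takes at most $2\lceil2/v\rceil\le6/v$ steps, and at least one if we allow a pause. The obstacle moves by less than $c$ in that time. Throughout, $\|z\|\le1-c$ and $\|z-p\|\ge\rho+c$, so $h<0$. At the end, $h\le\max\{-1/4,\,c-1/2\}<-c$. Lemma 3.2 applies to $D=\{h\le-c\}$.

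**Part 2.** Put $\bar\pi=(1-\delta/(2v))\pi$ and $\Xi=[-\delta/2,\delta/2]^2$. For $\xi\in\Xi$, the action $\bar\pi(s)+\xi$ lies in $\mathcal A$ and is within $\delta$ of $\pi(s)$. Let $R$ be the set of states from which $\bar\pi$ is safe forever under all errors in $\Xi$. This set is compact and invariant under those errors. We show that it is empty.

Suppose not. Its projection onto $\mathbb T^2$ is closed and forward invariant, so every fiber $R_\theta=\{z:(\theta,z)\in R\}$ is nonempty.

*Action errors can imitate phase errors in a small window.* By uniform continuity, choose $\eta\in(0,\delta/4]$ such that $\bar\pi$ changes by at most $\delta/4$ between points of $\mathcal S_c$ at distance at most $\eta$. Cover $Q$ by finitely many closed squares of side $\eta$. Choose $\theta_*$ whose fiber meets the fewest squares.

Since $R$ is compact, nearby fibers meet no additional square. By minimality they meet exactly the same squares. Let $U$ be an open ball around $\theta_*$, of radius $2\beta\le\eta/2$, on which this holds. Then
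$$(\theta,z)\in R\ \text{ and }\ (\theta'=\theta\ \text{ or }\ \theta,\theta'\in U)\quad\Longrightarrow\quad(\theta'+\alpha,\ z+\bar\pi(\theta,z))\in R.\tag{6}$$
Indeed, there is $z'\in R_{\theta'}$ within $\eta$ of $z$. The error $z-z'+\bar\pi(\theta,z)-\bar\pi(\theta',z')$ lies in $\Xi$ and takes $(\theta',z')$ to the stated point.

*The window suffices to deform the phase everywhere.* Say that a continuous map $\phi:Q\to\mathbb T^2$ *lifts* if there is a continuous $z:Q\to Q$ with $(\phi(x),z(x))\in R$ for all $x$. Constant maps lift. By (6), if $\phi$ lifts then so does $\phi+\alpha$.

Let $U_0$ be the open ball of radius $\beta$ around $\theta_*$. For some $N$, the sets $U_0-t\alpha$, $0\le t<N$, cover the torus. Take a subordinate partition of unity $(w_t)$. Given a map $\phi$ that lifts and a continuous $e:Q\to\mathbb R^2$ with $\|e\|\le\beta$, set
$$\phi_t(x)=\phi(x)+t\alpha+\sum_{i<t}w_i(\phi(x))\,e(x),\qquad0\le t\le N.$$
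If $w_t(\phi(x))=0$, then $\phi_{t+1}(x)-\alpha=\phi_t(x)$. Otherwise $\phi(x)+t\alpha\in U_0$, so both of these points lie in $U$. By (6), a lift $z$ of $\phi_t$ gives the lift $z+\bar\pi(\phi_t,z)$ of $\phi_{t+1}$. Hence $\phi_N=\phi+e+N\alpha$ lifts.

*A collision follows.* Start from $\phi=0$ and repeat this construction $l$ times with $e(x)=(\arccos x_1,\arccos x_2)/l$, where $l$ is large. It follows that
$$x\longmapsto(\arccos x_1,\arccos x_2)+t\alpha$$
lifts for every $t\ge lN$. Choose such a $t$ with $t\alpha$ at distance less than $\rho$ from $0$. By Brouwer's theorem, the lift has a fixed point $z(x)=x$. At the corresponding point of $R$, the agent is at distance less than $\rho$ from the obstacle's center. This contradicts $R\subseteq\mathcal S_c$.

*Random errors.* Thus from every safe state some finite error sequence reaches the open set $\{h>0\}$. By continuity and compactness, there are $T_0$ and $p_0>0$ such that independent uniform errors in $\Xi$ cause a violation within $T_0$ steps with probability at least $p_0$, from every safe state.

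The action law in the theorem dominates one quarter of the uniform law on $\bar\pi(s)+\Xi$. Each block of $T_0$ steps therefore causes a violation with conditional probability at least $4^{-T_0}p_0$. A violation occurs almost surely.

**Part 3.** If $\pi_i\to\pi$ uniformly, then any state outside $\mathcal S_f^\pi$ is eventually outside $\mathcal S_f^{\pi_i}$. Fatou's lemma gives $\limsup_i d_0(\mathcal S_f^{\pi_i})\le d_0(\mathcal S_f^\pi)$, which proves closedness.

Now fix $\pi$ and $\delta$. By the proof of part 2, there is $T$ such that $\bar\pi$, with independent uniform errors in $\Xi$, survives $T$ steps with probability less than $\varepsilon/2$ from every state. Partition $\mathbb T^2$ into squares so small that any $T$ consecutive phases lie in different squares. Assign an independent uniform error to each square. Along each trajectory, the first $T$ errors are then independent. By Fubini's theorem, there is an assignment $\xi(\theta)$ for which the initial states that survive $T$ steps have probability less than $\varepsilon/2$.

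Modify $\xi$ near the edges of the squares to make it continuous, with values still in $\Xi$. The phase marginal of $d_0$ has a bounded density. The modified region can therefore be made so thin that it is visited within $T$ steps with probability less than $\varepsilon/2$. The continuous policy $\bar\pi+\xi$ is within $\delta$ of $\pi$, and its feasible set has probability less than $\varepsilon$. This proves that the set is nowhere dense. Taking $\varepsilon=1/i$ for $i=1,2,\dots$ gives the generic statement. ∎
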